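\documentclass{llncs}

\usepackage{amsmath, amssymb}
\usepackage{framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hy}{\hat{y}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\fair}{\mathsf{fair}}
\newcommand{\Rat}{\textsc{Ratchet}}

\begin{document}

\title{A Strongly Competitive Jamming-Resistant\\ MAC Protocol for Unit Disk
Graphs\\ without Isolated Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
We present a medium access control protocol, called \Rat, for single-channel
unit disk networks of $n$ nodes. An adaptive adversary may jam each node
separately, in up to a $(1-\epsilon)$-fraction of every window of at least $T$
rounds. The nodes start simultaneously, can tell an idle channel from a busy
one, and may attach headers to their packets. They know nothing about $n$, $T$
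or $\epsilon$. We prove that if no node is isolated, then in any sufficiently
long interval, with high probability, \emph{every} node receives a packet in an
absolute constant fraction of its non-jammed rounds. The \textsc{Jade} protocol
of Richa, Scheideler, Schmid and Zhang achieves this only for the sum over all
nodes. It also needs a uniform jammer or $2/\epsilon$ nodes in the range of each
node, and a parameter that depends on $n$ and $T$. Our result answers their
question about sparse networks. For constant $\epsilon$ and any fixed $\eta>0$,
intervals of length $O(T+\log^{2+\eta} n)$ suffice, and the linear dependence on
$T$ is optimal.
\end{abstract}

\section{Introduction}

A medium access control (MAC) protocol tells the devices on a shared radio
channel when to transmit. Most protocols interpret a busy channel as congestion
and back off, so a jammer can silence them by imitating congestion. In a
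multi-hop network the jammer can also treat different nodes differently. For
example, it can jam the neighbors of a node $v$ until they have backed off, and
only then clear the channel at $v$, which now has nobody to listen to. This
raises the following question: \emph{Can a MAC protocol let every node use a
constant fraction of its own non-jammed rounds, no matter how these are placed
relative to the non-jammed rounds of its neighbors?}

Richa, Scheideler, Schmid and Zhang~\cite{jade,jadej} showed that their protocol
\textsc{Jade} achieves such a fraction in total over all nodes, provided that
the jammer treats all nodes alike or the network is dense. They also showed that
\textsc{Jade} can fail in sparse networks, and that it can starve individual
nodes even in dense ones. They asked whether some simple protocol can handle
sparse networks, and they described a guarantee for every individual node as an
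ideal that appears hard to reach.

In this paper we obtain the guarantee for every node, in every unit disk graph
without isolated nodes. Our protocol, \Rat, never backs off in response to the
channel. Within one attempt at finding good sending probabilities, a node can
only raise its probability or leave it where it is. Jamming can slow this
process down, but it cannot make the process overshoot or undo its progress.

\subsection{Model}\label{sec:model}

We use the model of~\cite{jade}. The network is a static \emph{unit disk graph}
(UDG) $G=(V,E)$ with $n\ge2$ nodes: the nodes are points in the plane, and two
of them are adjacent if their distance is at most $1$. We write $N(u)$ for the
set of neighbors of $u$, $D(u)=N(u)\cup\{u\}$, $\deg(u)=|N(u)|$, and $\Delta$
for the maximum degree.

Time is divided into rounds $1,2,\dots$, and all nodes start in round $1$.
Protocols are \emph{symmetric}: the nodes start in the same state and differ
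only through their private coins and their observations. Every node always has
data to send, and the model does not restrict the contents of a packet. In a
round, a node either transmits, in which case it observes nothing, or senses the
channel. A sensing node that is not jammed observes an \emph{idle} channel if no
neighbor transmits, and it \emph{receives} a packet if exactly one neighbor
transmits. In all other cases it observes a \emph{busy} channel. Thus jamming
looks the same as a collision.

Before each round, an \emph{adaptive} adversary selects the set of jammed nodes.
It knows the protocol and the whole execution so far, but not which nodes will
transmit in that round. It is \emph{$(T,1-\epsilon)$-bounded}, for an integer
$T\ge1$ and $0<\epsilon<1$, if every node is non-jammed in at least $\epsilon w$
rounds of every window of $w\ge T$ rounds. It is \emph{$k$-uniform} if $V$
splits into $k$ classes such that the nodes of a class are always jammed
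together. Our upper bounds assume no uniformity.

For an interval $I$ of rounds, let $f_v(I)$ count the rounds in which $v$ is not
jammed and $s_v(I)$ those in which $v$ receives a packet. An execution is
\emph{$c$-competitive} in $I$ if $\sum_v s_v(I)\ge c\sum_v f_v(I)$. It is
\emph{strongly $c$-competitive} in $I$ if
\[
  s_v(I)\ \ge\ c\cdot f_v(I)\qquad\text{for all } v\in V .
\]
In our statements $I$ is an arbitrary interval fixed in advance; it may begin in
round $1$. \emph{With high probability (w.h.p.)} means with probability at least
$1-n^{-d}$ for any chosen constant $d\ge1$. The constants in the time bounds
depend on $d$, but the protocol and $c$ do not. Logarithms are binary.

\subsection{Related Work}

Awerbuch, Richa and Scheideler~\cite{ars} introduced competitive throughput
against $(T,1-\epsilon)$-bounded adversaries, for single-hop networks. The work
closest to ours is its multi-hop extension \textsc{Jade}~\cite{jade,jadej}. The
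main theorem of~\cite{jade} states that \textsc{Jade} is constant competitive
w.h.p.\ when it runs for
\begin{equation}\label{eq:jade}
  \Omega\Big(\frac{T\log n}{\epsilon}+\frac{\log^4 n}{(\gamma\epsilon)^2}\Big)
\end{equation}
rounds. Here the nodes must share a parameter $\gamma=O(1/(\log T+\log\log n))$,
and one of two conditions must hold: the adversary is $1$-uniform and the UDG is
connected, or each node has at least $2/\epsilon$ nodes in its range. We know of
no later improvement of this theorem; see~\cite{survey} for a survey of the
area.

Later multi-hop work changed the model or the task. Ogierman et al.~\cite{sade}
carried \textsc{Jade} over to SINR interference, keeping the parameter $\gamma$
and the requirement of uniformity or density. Dams, Hoefer and
Kesselheim~\cite{dhk} used no-regret learning to approximate the total capacity
of a given set of links under jamming. Zou et al.~\cite{zou} studied the
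construction of a backbone under jamming.

More is known for a single hop. \textsc{AntiJam}~\cite{antijam} copes with
reactive jammers and, like our protocol, puts control information into packets.
Klonowski and Paj\k{a}k~\cite{kp} elect a leader without knowing the parameters
of the network or the jammer. Bender et al.~\cite{bfgy} and Chang, Jin and
Pettie~\cite{cjp} resolve contention among arriving packets despite jamming. In
these works all nodes observe the same channel, so the attack described above
does not arise.

Several of our ingredients are borrowed. Estimating contention by comparing idle
rounds with receptions comes from~\cite{ars}, and bounding it separately in each
sector of a disk is done in~\cite{jade}. Starting from a tiny sending
probability and doubling it, while keeping the sum in each disk bounded, is the
basis of the clustering algorithms for jam-free radio networks
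in~\cite{kmw,mw}. Restarting with growing guesses for unknown parameters is
standard. Our contribution is a doubling rule that stays safe when an adversary
sets the speed of every node, a way of using it to serve every receiver, and a
restart scheme that does not interrupt the service.

\subsection{Our Contributions}

\Rat\ has one design constant $\alpha\in(0,1/2)$. Every choice works for all
networks and adversaries covered below, and it affects only the time bounds,
whose hidden constants depend on $\alpha$.

\begin{theorem}\label{th:main}
Let $c=2^{-24}$. For any UDG without isolated nodes, any
$(T,1-\epsilon)$-bounded adversary and any interval $I$ with $|I|\ge K$, \Rat\
is strongly $c$-competitive in $I$ w.h.p., where
\begin{enumerate}
\item[(a)] $K=O\big((T+\log^{1/\alpha}n+\epsilon^{-1/(1-2\alpha)})/\epsilon\big)$
if the nodes know nothing about $n$, $T$ and $\epsilon$, and
\item[(b)] $K=O\big(T/\epsilon+(\log^2 n)/\epsilon^2\big)$ if the nodes know
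$\epsilon$, but nothing about $n$ and $T$.
\end{enumerate}
\end{theorem}

Compared with the main theorem of~\cite{jade}, the guarantee holds for each
node, the uniformity and density conditions are gone, and there is no parameter
$\gamma$. The remaining condition on the UDG is necessary, because an isolated
node never receives anything. Since $c$ does not depend on $\epsilon$, the
theorem answers the question of~\cite{jade} about nodes with $o(1/\epsilon)$
neighbors. We have not tried to optimize $c$.

For constant $\epsilon$, the setting of~\cite{jade}, part~(a) with
$\alpha=1/(2+\eta)$ gives $K=O(T+\log^{2+\eta}n)$, which improves both terms
of~\eqref{eq:jade}. For $\alpha=1/4$, the bound in~(a) is at most of the
order~\eqref{eq:jade} whenever $\epsilon\ge1/\log^4 n$. For smaller $\epsilon$
its term $\epsilon^{-3}$ can be larger. The bound in~(b) improves
on~\eqref{eq:jade} for all $\epsilon$.

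Unlike \textsc{Jade}, our protocol uses the round number and packet headers. A
header consists of $O(1)$ bits and one node name. If the nodes have distinct
addresses, these can serve as names. Otherwise the names are random strings,
whose length in round $t$ is $O(t^{\alpha})$ in case~(a) and $O(\sqrt t)$ in
case~(b).

A node could receive many packets and still hear only one of its neighbors. Our
second theorem shows that every link gets a share. On cliques, this share is
optimal up to a constant factor.

\begin{theorem}\label{th:fair}
In the setting of Theorem~\ref{th:main}(a), there is a
$K'=O\big(K+(T^{1/(1-\alpha)}+\Delta\log n)/\epsilon\big)$ such that in any
interval $I$ with $|I|\ge K'$, w.h.p., every node $v$ receives at least
$c\,f_v(I)/\deg(u)$ packets from each of its neighbors $u$.
\end{theorem}

Finally, the term $T/\epsilon$ in Theorem~\ref{th:main} is optimal.

\begin{theorem}\label{th:lower}
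For every $c\in(0,1]$ there are $\kappa>0$ and an integer $M$ with the following
property. Let $n$ be a multiple of $M$, $\epsilon\le1/4$ and $T\ge1/\epsilon$.
For every symmetric protocol, even one that knows $n$, $T$ and $\epsilon$, there
are an $n$-node UDG without isolated nodes, a $2$-uniform
$(T,1-\epsilon)$-bounded adversary and an interval of length at least
$\kappa\cdot\max\{T,\log n\}/\epsilon$ in which, with probability at least
$1/2$, the protocol is not strongly $c$-competitive.
\end{theorem}

\section{Description of \Rat}

We first explain the ideas behind the protocol and then give its rules.

\subsection{Intuition}

Every packet carries a \emph{label} in addition to its data. A node $u$ holds a
\emph{weight} $y_{u,k}\ge0$ for each label $k$, and we put $y_u=\sum_k y_{u,k}$.
In each round, independently of the other nodes, $u$ senses the channel with
probability $1/(1+y_u)$ and sends a packet with label $k$ with probability
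$y_{u,k}/(1+y_u)$. For $S\subseteq V$ let
\[
  Y_k(S)=\sum_{u\in S}y_{u,k}\qquad\text{and}\qquad Y(S)=\sum_{u\in S}y_u .
\]
With this sending rule, the approximate relation between idle rounds and
receptions in~\cite{ars,jade} becomes an identity.

\begin{lemma}\label{lem:ratio}
In a round in which $u$ is not jammed, it observes an idle channel with
probability $q_0=\prod_{z\in D(u)}(1+y_z)^{-1}\ge e^{-Y(D(u))}$. For each
$v\in N(u)$, it receives a packet with label $k$ from $v$ with probability
$q_0\,y_{v,k}$.
\end{lemma}
\begin{proof}
The first event says that all nodes of $D(u)$ sense the channel. In the second,
the factor $1/(1+y_v)$ is replaced by $y_{v,k}/(1+y_v)$. \qed
\end{proof}

Hence it suffices to reach, and then keep, weights for which $Y(D(v))\le1$ and
$Y(N(v))=\Omega(1)$ at all nodes $v$. From then on it is irrelevant which rounds
the adversary leaves free.

By Lemma~\ref{lem:ratio}, receptions with label $k$ and idle rounds occur at $u$
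in the ratio $Y_k(N(u)):1$. Neither the jammer nor the other labels affect this
ratio. So $u$ can test whether $Y_k(N(u))$ is small, and it doubles its weight
for as long as the tests say so. The adversary can suspend a test and let it
finish much later, on outdated evidence. However, a node has only one pending
test per label. Once a clique has enough weight, all outdated tests together can
therefore only double that weight.

A node that stops doubling because a test fails has enough weight among its
neighbors. A node that passes all its tests may have almost none. We call such a
node an \emph{anchor}. An anchor is easy to hear, so it can ask its neighbors to
repeat the doubling process under a label of its own. All weight with this label
lies in its neighborhood. Each anchor has constant weight, so a disk contains
only $O(1)$ anchors, and the total weight stays bounded.

The right starting weight and test length depend on $n$. We therefore repeat the
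construction in epochs of doubling length, each time more cautiously. The
weights found in one epoch stay in use while the next epoch builds their
replacement.

\subsection{Protocol Description}

Let $\hy=2^{-16}$. For $j\ge0$, \emph{epoch} $j$ consists of the rounds
$2^j,\dots,2^{j+1}-1$. It uses an integer $L_j$ with $1\le L_j\le2^j$. In the
two cases of Theorem~\ref{th:main} we take
\[
  \text{(a)}\quad L_j=\lceil 2^{\alpha j}\rceil,\qquad\qquad
  \text{(b)}\quad
  L_j=\max\Big\{1,\Big\lfloor\sqrt{\epsilon\hy\,2^j/48}\Big\rfloor\Big\}.
\]
The first $L_j\lfloor2^j/L_j\rfloor$ rounds of the epoch are divided into $L_j$
\emph{blocks} of equal length. The labels of \emph{generation} $j$ are
$(j,\base)$, $(j,\fair)$, and $(j,a)$ for $a\in\{0,1\}^{L_j}$. All weights are
initially $0$, and all updates take place between rounds.

\begin{shaded}
In every round, node $u$ sends or senses according to its current weights. In
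epoch $j$, with $L=L_j$, it updates them using two procedures.

\smallskip\noindent
\textbf{Test for label $k$.} Count the idle rounds and the received packets with
label $k$, both starting from $0$. The test \emph{passes} if the idle count
reaches $L/\hy$ first. It \emph{fails} if the packet count reaches $L$ first.

\smallskip\noindent
\textbf{Climb for label $k$.} Set $y_{u,k}:=\hy\,2^{-L}$. Run tests for $k$ one
after another, and double $y_{u,k}$ after each test that passes. The climb ends,
keeping its weight, when a test fails or when $y_{u,k}=\hy$.

\smallskip\noindent
Climbs for different labels run concurrently, according to these rules.
\begin{enumerate}
\item At the start of the epoch, abort all running climbs, keeping their
weights, and set the weights of generation $j-2$ to $0$. Draw a uniformly random
\emph{name} $a_u\in\{0,1\}^{L}$. Start a climb for $(j,\base)$.
\item If $y_{u,(j,\base)}$ reaches $\hy$, then $u$ becomes an \emph{anchor} of
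generation $j$. For the rest of the epoch it appends $a_u$ to its packets with
label $(j,\base)$. These packets are called \emph{announcements}.
\item On first receiving an announcement with name $a$, start a climb for
$(j,a)$.
\item From the start of the epoch, also run a climb for $(j,\fair)$, with one
change: its $i$-th test begins in the first round of block $i$, and the climb is
aborted if this test is undecided at the end of that block.
\end{enumerate}
\end{shaded}

Rule~4 is needed only for Theorem~\ref{th:fair}. We will often use three
immediate properties. In epoch $j$, only generations $j-1$ and $j$ have positive
weights. The weights of generation $j$ never decrease during epoch $j$ and are
constant during epoch $j+1$. A climb consists of at most $L$ tests, and its
weight never exceeds $\hy$.

\section{Analysis of \Rat}

We prove Theorem~\ref{th:main} in Sections~\ref{sec:upper}
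and~\ref{sec:contention}, Theorem~\ref{th:fair} in Section~\ref{sec:fair}, and
Theorem~\ref{th:lower} in Section~\ref{sec:lower}.

Let $\cH_t$ be the history just before the nodes choose their actions in round
$t$. It includes the weights and names used in round $t$ and the set of nodes
jammed in round $t$. Lemma~\ref{lem:ratio} describes probabilities conditioned
on $\cH_t$. Our only probabilistic tool is Ville's inequality: a nonnegative
supermartingale that starts at $1$ ever reaches $z>0$ with probability at most
$1/z$. It gives the following standard tail bound.

\begin{lemma}\label{lem:tail}
Let $I$ be a fixed interval. For $t\in I$, let $X_t\in\{0,1\}$ be determined by
the end of round $t$, and let $\pi_t\ge0$ be determined by $\cH_t$, with
$\Pr[X_t=1\mid\cH_t]\ge\pi_t$. Then for every $\lambda>0$,
\[
  \Pr\Big[\sum_{t\in I}X_t\le\frac12\sum_{t\in I}\pi_t-\lambda\Big]
  \le2^{-\lambda}.
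\]
\end{lemma}
\begin{proof}
We have $\E[2^{-X_t}\mid\cH_t]\le1-\pi_t/2\le2^{-\pi_t/2}$. So the partial
products of the factors $2^{\pi_t/2-X_t}$ form a supermartingale. On the event
in question it ends at a value of at least $2^\lambda$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:upper}

Let $\delta=n^{-d}$ be the permitted failure probability, and let
$\Lambda=2\log(56n^2/\delta)$. Note that $15\le\Lambda=O(\log n)$. Call an index
$j_0$ \emph{admissible} if all $j\ge j_0$ satisfy
\begin{equation}\label{eq:adm}
  2^j\ge4T,\qquad \epsilon\,2^j\ge48L_j^2/\hy,\qquad L_j\ge\Lambda+2(j-j_0).
\end{equation}
We first show that soon after an admissible index, the weights are in the right
range everywhere and remain there forever.

\begin{theorem}\label{th:settle}
Let $G$ be a UDG without isolated nodes, let the adversary be
$(T,1-\epsilon)$-bounded, and let $j_0$ be admissible. With probability at least
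$1-\delta/2$, in all rounds $t\ge\tau:=2^{j_0+2}$ all nodes $v$ satisfy
\[
  Y(N(v))\ge\hy/6\qquad\text{and}\qquad Y(D(v))\le1 .
\]
\end{theorem}

The proof needs three lemmas. We say that a test of node $u$ for label $k$
\emph{errs} if
\begin{itemize}
\item it passes although $Y_k(N(u))\ge4\hy$ in its first round, or
\item it fails although $Y_k(N(u))\le\hy/6$ in its last round.
\end{itemize}
An aborted test does not err. Generation $j$ is \emph{sound} if $2^{L_j}\ge n$,
the names in epoch $j$ are distinct, and no test in epoch $j$ errs. The first
lemma holds for every adaptive adversary, bounded or not. Its proof is deferred
to Section~\ref{sec:contention}.

\begin{lemma}\label{lem:contention}
\emph{(i)} If $2^{L_j}\ge n$, then generation $j$ is sound with probability at
least $1-4n^2L_j2^{-L_j}$.
\emph{(ii)} If generations $j-1$ and $j$ are sound, then $Y(D(u))\le1$ for all
nodes $u$ throughout epoch $j$.
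\end{lemma}

Call a round \emph{clear} at $u$ if $u$ is not jammed and $Y(D(u))\le1$. This
property of round $t$ is determined by $\cH_t$, and in a clear round
$q_0\ge1/e>1/3$. For $j\ge j_0$, let $Q_1,\dots,Q_4$ be the four quarters of
epoch $j$. Call the epoch \emph{typical} if the following holds for all nodes
$u$, where $L=L_j$.
\begin{enumerate}
\item[(T1)] If $W$ is $Q_1$, $Q_3$ or a block, and $m$ rounds of $W$ are clear
at $u$, then $u$ observes more than $m/6-L$ idle rounds in $W$.
\item[(T2)] If $v\in N(u)$, and $Q_2$ has $m$ rounds that are clear at $u$ and
in which $v$ is an anchor of generation $j$, then $u$ receives more than
$\hy m/6-L$ announcements from $v$ in $Q_2$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
Each epoch $j\ge j_0$ is typical with probability at least
$1-3n^2L_j2^{-L_j}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $\lambda=L$. In the rounds counted by $m$, take
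$\pi_t=1/3$ for (T1) and $\pi_t=\hy/3$ for (T2), as Lemma~\ref{lem:ratio}
permits. In all other rounds take $\pi_t=0$. There are at most
$n(L+2)+n^2\le3n^2L$ conditions. \qed
\end{proof}

The third lemma is a deterministic statement about executions.

\begin{lemma}\label{lem:cover}
Let $j>j_0$. Suppose that generations $j-1$ and $j$ are sound and that epoch $j$
is typical. Then for every node $v$ there is a label $k$ of generation $j$ with
$Y_k(N(v))\ge\hy/6$ throughout epoch $j+1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:contention}(ii), every non-jammed round of a node in epoch $j$
is clear. By~\eqref{eq:adm}, a quarter has length at least $T$, so it contains
at least $\epsilon2^j/4\ge12L^2/\hy$ clear rounds at every node. By (T1), every
node observes at least $2L^2/\hy-L\ge L^2/\hy$ idle rounds in each of $Q_1$ and
$Q_3$. A climb started by Rule~1 or Rule~3 runs at most $L$ tests without
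pauses, and each test uses at most $L/\hy$ idle rounds. So if such a climb is
running at the start of $Q_1$ or $Q_3$, it ends within that quarter.

In particular, the climb of $v$ for $(j,\base)$ ends in $Q_1$. Since the weights
of generation $j$ do not decrease, it suffices to establish the claimed
inequality at some time in epoch $j$.

\medskip\noindent
\emph{Case 1: the climb ends with a failed test.} This test does not err, so
$Y_{(j,\base)}(N(v))>\hy/6$ in its last round.

\medskip\noindent
\emph{Case 2: $v$ becomes an anchor.} Let $k=(j,a_v)$, and let $u$ be any
neighbor of $v$; one exists because $v$ is not isolated. By (T2), $u$ receives
more than $2L^2-L>0$ announcements from $v$ in $Q_2$. Hence $u$ starts a climb
for $k$ no later than at the start of $Q_3$, and this climb ends by the end of
$Q_3$.

If it ends with $y_{u,k}=\hy$, then $Y_k(N(v))\ge\hy$. Otherwise it ends with a
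failed test, and then $Y_k(N(u))>\hy/6$. A node has positive weight for $k$ only
if it has received an announcement with name $a_v$. As the names are distinct,
only $v$ sends such announcements. So all weight with label $k$ lies in $N(v)$,
and $Y_k(N(v))\ge Y_k(N(u))>\hy/6$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:settle}]
Let $\mathcal{G}$ be the event that, for all $j\ge j_0$, generation $j$ is sound
and epoch $j$ is typical. For these $j$ we have $2^{L_j}\ge2^\Lambda\ge n$.
Using Lemmas~\ref{lem:contention}(i) and~\ref{lem:typical}, the inequality
$L\le2^{1+L/2}$, and~\eqref{eq:adm}, we get
\[
  \Pr[\neg\mathcal{G}]\le\sum_{j\ge j_0}7n^2L_j2^{-L_j}
  \le14n^2\sum_{j\ge j_0}2^{-\Lambda/2-(j-j_0)}=\delta/2 .
\]
Suppose that $\mathcal{G}$ holds, and consider an epoch $j\ge j_0+2$. The upper
bound is Lemma~\ref{lem:contention}(ii). The lower bound follows from
Lemma~\ref{lem:cover}, applied to epoch $j-1$. \qed
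\end{proof}

We now pass from weights to throughput. Let $\beta=2^{-22}$,
$\lambda=\log(2n^2/\delta)$ and
\[
  K=(2\tau+4\lambda/\beta)/\epsilon .
\]
Fix an interval $I$ with $|I|\ge K$ and a node $v$. Let $\pi_t=\beta$ if round
$t$ is clear at $v$ and $Y(N(v))\ge\hy/6$, and let $\pi_t=0$ otherwise. In the
first case $v$ receives a packet with probability at least $\hy/18\ge\beta$, by
Lemma~\ref{lem:ratio}. So Lemma~\ref{lem:tail} and a union bound show that, with
probability at least $1-\delta/2$, every node satisfies
$s_v(I)>\frac12\sum_{t\in I}\pi_t-\lambda$.

On $\mathcal{G}$ we have $\sum_{t\in I}\pi_t\ge\beta(f_v(I)-\tau)$. Moreover,
$K\ge T$ implies $f_v(I)\ge\epsilon K=2\tau+4\lambda/\beta$. Therefore, with
probability at least $1-\delta$, all nodes $v$ satisfy
\begin{equation}\label{eq:final}
  s_v(I)\ >\ \frac\beta2f_v(I)-\frac\beta4\Big(2\tau+\frac{4\lambda}{\beta}\Big)
  \ \ge\ \frac\beta4f_v(I)\ =\ 2^{-24}f_v(I).
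\end{equation}
As $K=O((2^{j_0}+\log n)/\epsilon)$, it remains to find a small admissible index
in each case of the theorem.

\subsubsection*{Case (a): nothing is known.}
Let $j_0$ be the least index with
\[
  2^{j_0}\ge\max\Big\{4T,\ \big(192/(\hy\epsilon)\big)^{1/(1-2\alpha)},\
  (\Lambda/\alpha)^{1/\alpha}\Big\},
\]
and let $j\ge j_0$. The first condition of~\eqref{eq:adm} is immediate. The
second holds because $L_j\le2\cdot2^{\alpha j}$. For the third,
\[
  L_j\ge\frac\Lambda\alpha\,2^{\alpha(j-j_0)}
  \ge\frac\Lambda\alpha\big(1+\alpha(j-j_0)\ln2\big)\ge\Lambda+2(j-j_0).
\]
Since $2^{j_0}=O(T+\epsilon^{-1/(1-2\alpha)}+\log^{1/\alpha}n)$, this proves
Theorem~\ref{th:main}(a).

\subsubsection*{Case (b): {\boldmath$\epsilon$} is known.}
Let $\ell_j=\sqrt{\epsilon\hy2^j/48}$, and let $j_0$ be the least index with
$2^{j_0}\ge4T$ and $\ell_{j_0}\ge\Lambda+1$. For $j\ge j_0$ we have
$L_j=\lfloor\ell_j\rfloor\le\ell_j$, which gives the second condition
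of~\eqref{eq:adm}. For the third,
\[
  L_j\ge(\Lambda+1)2^{(j-j_0)/2}-1
  \ge(\Lambda+1)\Big(1+\frac{j-j_0}{3}\Big)-1\ge\Lambda+2(j-j_0).
\]
Since $2^{j_0}=O(T+(\log^2n)/\epsilon)$, this proves Theorem~\ref{th:main}(b).

\subsection{Proof of Lemma~\ref{lem:contention}}\label{sec:contention}

We consider a single test, then a clique, and finally a whole disk. Fix a
generation $j$ and let $L=L_j$.

\begin{lemma}\label{lem:test}
Conditioned on any history up to its start, a test in epoch $j$ errs with
probability at most $2\cdot2^{-L}$.
\end{lemma}
\begin{proof}
Consider a test of node $u$ for label $k$. Let $A$ be its idle count, $B$ its
packet count, and $x=Y_k(N(u))$. The value $x$ does not decrease during the
test. In a round that is jammed at $u$, neither count changes. In any other
round, by Lemma~\ref{lem:ratio}, $A$ increases by one with probability $q_0$,
$B$ increases by one with probability $q_0x$, and otherwise nothing changes. The
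processes below are stopped when the test ends or is aborted.

Suppose that $x\ge4\hy$ in the first round of the test, and hence in all its
rounds. Let $Z=(1+2\hy)^A\,2^{-B}$. A non-jammed round multiplies $Z$ by a
factor with conditional expectation
\[
  1+2\hy q_0-q_0x/2\ \le\ 1,
\]
so $Z$ is a supermartingale. If the test passes, then $A=L/\hy$ and $B<L$.
Bernoulli's inequality gives $(1+2\hy)^{1/(2\hy)}\ge2$, so at that time
$Z\ge2^{2L}2^{-L}=2^L$. This has probability at most $2^{-L}$.

For the other kind of error, let $Z'=(1-\hy/2)^A\,4^{B}$, and stop this process
also just before the first round with $x>\hy/6$. Until then, a non-jammed round
multiplies $Z'$ by a factor with conditional expectation
\[
  1-\hy q_0/2+3q_0x\ \le\ 1 .
\]
If the test fails with $x\le\hy/6$ in its last round, then $Z'$ was not stopped
early, $B=L$ and $A<L/\hy$. Bernoulli's inequality gives
$(1-\hy/2)^{1/\hy}\ge1/2$, so $Z'\ge2^{-L}4^L=2^L$. This too has probability at
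most $2^{-L}$. \qed
\end{proof}

In epoch $j$ a node runs at most $n+1$ climbs, each with at most $L$ tests.
Number the climbs of each node, and the tests of each climb, in the order in
which they start. A union bound over these $n(n+1)L$ possible tests shows that
some test errs with probability at most $2n(n+1)L2^{-L}\le3n^2L2^{-L}$. The
probability that two nodes draw the same name is at most $n^22^{-L}$. This
proves part~(i) of Lemma~\ref{lem:contention}.

The next lemma is the reason why the nodes may advance at unrelated speeds.

\begin{lemma}\label{lem:clique}
Let $k$ be a label of a sound generation and $S$ a clique of $G$. Then
$Y_k(S)\le11\hy$ at all times.
\end{lemma}
\begin{proof}
Only epochs $j$ and $j+1$ matter, and there $Y_k(S)$ is nondecreasing. In the
first round of epoch $j$ it is at most $n\hy2^{-L}\le\hy$. If it stays below
$5\hy$, we are done. Otherwise let $t$ be the last round of these epochs in
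which $Y_k(S)<5\hy$. In all their later rounds, every $u\in S$ has
\[
  Y_k(N(u))\ \ge\ Y_k(S)-y_{u,k}\ \ge\ 4\hy .
\]
Since no test errs, no test for $k$ that a node of $S$ begins after round $t$
can pass.

A node of $S$ with positive weight for $k$ in round $t$ is running at most one
test for $k$ in that round. So it doubles this weight at most once more. A node
of $S$ that starts its climb after round $t$ stays at weight $\hy2^{-L}$. Hence
$Y_k(S)$ never exceeds $2\cdot5\hy+n\hy2^{-L}\le11\hy$. \qed
\end{proof}

Now fix a node $u$ and a sound generation. The unit disk around $u$ is the union
of six sectors of angle $\pi/3$, and the nodes in a sector form a clique. So
each label of the generation contributes at most $66\hy$ to $Y(D(u))$.

Apart from the labels $\base$ and $\fair$, a label can contribute only if it is
the name of an anchor at distance at most $2$ from $u$. The disk of radius $2$
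is covered by $36$ squares of side $2/3$. Such a square has diameter less than
$1$, so its nodes form a clique. Every anchor has $\base$ weight $\hy$, so by
Lemma~\ref{lem:clique} a square contains at most $11$ anchors of the generation.
Thus at most $2+36\cdot11=398$ of its labels contribute. If generations $j-1$
and $j$ are both sound, then throughout epoch $j$
\[
  Y(D(u))\ \le\ 2\cdot398\cdot66\,\hy\ =\ 52536\cdot2^{-16}\ <\ 1 .
\]
This proves part~(ii) of Lemma~\ref{lem:contention} and completes the proof of
Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:fair}}\label{sec:fair}

In an ordinary climb, the adversary can let a few nodes run ahead and take all
the weight. Rule~4 prevents this as soon as the blocks have length $T$.

\begin{lemma}\label{lem:fair}
Suppose that the hypotheses of Lemma~\ref{lem:cover} hold and that
$2^j\ge TL_j$. Then $y_{u,(j,\fair)}\ge\hy/(12\deg(u))$ for every node $u$
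throughout epoch $j+1$.
\end{lemma}
\begin{proof}
Let $L=L_j$ and $k=(j,\fair)$. A block has length
$\lfloor2^j/L\rfloor\ge\max\{T,2^j/(2L)\}$. By~\eqref{eq:adm} and
Lemma~\ref{lem:contention}(ii), it contains at least $24L/\hy$ clear rounds at
$u$. By (T1), $u$ observes at least $L/\hy$ idle rounds in it. So every test of
$u$ for $k$ is decided within its block.

If all $L$ tests pass, then $y_{u,k}=\hy$. Otherwise let the $i$-th test fail,
so that the final weight is $y_{u,k}=\hy2^{i-1-L}$. During block $i$ no node has
passed more than $i$ tests for $k$, so every neighbor of $u$ has weight at most
$2y_{u,k}$ for $k$. The failed test does not err, and therefore
$\hy/6<2\deg(u)\,y_{u,k}$. \qed
\end{proof}

Let $\tau'=\max\{\tau,4(2T)^{1/(1-\alpha)}\}$. If a round $t\ge\tau'$ lies in
epoch $j+1$, then $j>j_0$ and $2^{(1-\alpha)j}\ge2T$, so $2^j\ge TL_j$. Hence,
on $\mathcal{G}$, Lemma~\ref{lem:fair} gives $y_u\ge\hy/(12\deg(u))$ for all $u$
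in all rounds $t\ge\tau'$.

For an ordered pair $(u,v)$ of neighbors, let $\pi_t=\beta/\deg(u)$ if round $t$
is clear at $v$ and $y_u\ge\hy/(12\deg(u))$, and let $\pi_t=0$ otherwise. Since
$\hy/36\ge\beta$, Lemma~\ref{lem:ratio} shows that $v$ receives a packet from
$u$ with probability at least $\pi_t$. Apply Lemma~\ref{lem:tail} with
$\lambda=\log(2n^2/\delta)$ to each of the fewer than $n^2$ pairs, and let
\[
  K'=(2\tau'+4\lambda\Delta/\beta)/\epsilon .
\]
The calculation~\eqref{eq:final} now applies with $\tau'$ in place of $\tau$ and
$\beta/\deg(u)$ in place of $\beta$. It shows that, with probability at least
$1-\delta$, every $v$ receives at least $2^{-24}f_v(I)/\deg(u)$ packets from
every neighbor $u$. This proves Theorem~\ref{th:fair}.

\subsection{Limitations of Symmetric Protocols}\label{sec:lower}

We prove Theorem~\ref{th:lower} by two constructions. Let $\epsilon\le1/4$ and
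$T\ge1/\epsilon$, and put $g=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. An
adversary is $(T,1-\epsilon)$-bounded if it leaves all nodes free in every round
$t>T/2$ that is a multiple of $g$. Indeed, a window of $w\ge T$ rounds contains
at least $w/2$ consecutive rounds after $T/2$, and hence at least
$\lfloor w/(2g)\rfloor\ge\lfloor2\epsilon w\rfloor\ge\epsilon w$ such multiples.

The first construction uses the fact that jammed nodes cannot learn how many of
them there are. It applies even to the sum over all nodes.

\begin{lemma}\label{lem:lowerT}
Let $c\in(0,1]$, let $m>8/c$ be an integer, $\kappa=c\,2^{-m}/96$, and let $n$
be a multiple of $2^m$. For every symmetric protocol there are an $n$-node UDG
without isolated nodes and a $2$-uniform $(T,1-\epsilon)$-bounded adversary such
that, with probability at least $1/2$, the execution is not $c$-competitive in
the first $\lceil\kappa T/\epsilon\rceil$ rounds.
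\end{lemma}
\begin{proof}
Let $H=\lceil\kappa T/\epsilon\rceil$, $I=[1,H]$ and
$R=\min\{H,\lfloor T/2\rfloor\}$. For $1\le i\le m$, let $G_i$ consist of
$n/2^i$ cliques of size $2^i$, placed far apart. Mark one node in each clique.
In rounds $1,\dots,R$ the adversary jams exactly the unmarked nodes. Afterwards
it jams all nodes, except in the multiples of $g$, when it jams none.

In a round $t\le R$ the unmarked nodes have observed only a busy channel. So
they transmit independently, with a probability $p$ that does not depend on $i$.
Put $b_i=2^i-1$. A marked node of $G_i$ receives a packet in this round with
probability at most $b_i\,p(1-p)^{b_i-1}$. As $b_i\le2(b_i-b_{i-1})$,
\[
  \sum_{i=1}^m b_i\,p(1-p)^{b_i-1}
  \le2\sum_{i=1}^m\ \sum_{l=b_{i-1}+1}^{b_i}p(1-p)^{l-1}\le2 .
\]
Summing over $t\le R$, we find an $i$ such that a clique of $G_i$ has at most
$2R/m$ receptions in expectation in the first $R$ rounds. Let $h=n/2^i$. By
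Markov's inequality, with probability at least $1/2$ these rounds contain at
most $4Rh/m<cRh/2$ receptions in all of $G_i$.

If $H=R$, there are no other rounds in $I$. If $H>R$, then
$R=\lfloor T/2\rfloor\ge T/3$ and $H\ge2$, so $H\le2\kappa T/\epsilon$. Each
node then has at most $H/g\le16\kappa T\le48\kappa R$ further non-jammed rounds
in $I$. These add at most $48\kappa R\,2^mh=cRh/2$ receptions. In both cases
$\sum_vs_v(I)<cRh$, whereas the marked nodes alone give $\sum_vf_v(I)\ge Rh$.
\qed
\end{proof}

The second construction is the usual symmetry-breaking argument.

\begin{lemma}\label{lem:lowern}
Let $n\ge4$ be even. There are an $n$-node UDG without isolated nodes, a
$1$-uniform $(T,1-\epsilon)$-bounded adversary and an interval $I$ with
$|I|\ge(\log n)/(24\epsilon)$ such that for every symmetric protocol, with
probability at least $1/2$, some node $v$ has $s_v(I)=0<f_v(I)$.
\end{lemma}
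\begin{proof}
Take $n/2$ adjacent pairs, placed far apart. The adversary jams all nodes except
in the multiples of $g$. Let $r=\lfloor\log(n/2)\rfloor\ge(\log n)/3$ and
$I=[1,rg]$.

Imagine running each node of a pair without any neighbor, with its own coins and
the same jamming pattern. Record in which of the $r$ free rounds it transmits.
The two records are independent and identically distributed on $\{0,1\}^r$. By
the Cauchy--Schwarz inequality they agree with probability at least
$2^{-r}\ge2/n$. If they agree, then by induction on the rounds the true
execution coincides with the two imagined ones: in each free round, either both
nodes transmit or both observe an idle channel. So neither node receives a
packet. The pairs are independent, so this happens in some pair with probability
at least $1-(1-2/n)^{n/2}>1/2$. \qed
\end{proof}

Theorem~\ref{th:lower} follows with $M=2^m$ and the $\kappa$ of
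Lemma~\ref{lem:lowerT}, which is less than $1/24$. Use Lemma~\ref{lem:lowerT} if
$T\ge\log n$ and Lemma~\ref{lem:lowern} otherwise.

\section{Conclusion}

In a unit disk graph without isolated nodes, every node can obtain a constant
fraction of its non-jammed rounds against any $(T,1-\epsilon)$-bounded adaptive
adversary, with no knowledge of $n$, $T$ or $\epsilon$. The geometry entered our
upper bounds only through the covering of one- and two-hop neighborhoods by a
constant number of cliques.

The required interval length is optimal when the term $T/\epsilon$ dominates.
Otherwise a gap remains: for constant $T$ and $\epsilon$, it is the gap between
$\log n$ and $\log^{2+\eta}n$. We also leave open whether the same guarantee can
be achieved without packet headers or without a common starting round, and what
is possible against a reactive jammer, which can bias the tests on which our
protocol relies.

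\end{document}
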